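\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A\arabic{applemma}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\TS}{\mathrm{TS}}

\title{When Public Information Helps Consumers:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Why should one inequality on the virtual type decide whether public information benefits a monopolist's customers? \citet{kuwahara} proved that it does in a market with unit demand, a smooth regular distribution of bounded types, values affine in type, and a constant marginal cost no lower than the lowest type's value. We give a simpler proof under the same assumptions. The seller's first-order condition and the law of iterated expectations yield an exact formula for the change in surplus, and both sufficiency and necessity follow from its sign. The proof uses no convex analysis, no inverse of the virtual type, and no approximation of beliefs. It covers messages after which nothing is sold, and it also gives Kuwahara's results on producer and total surplus.
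\end{abstract}

\section{Introduction}

News about a product usually reaches the seller as well as the buyers. A snow report tells skiers whether a lift ticket is worth buying, and it tells the resort what to charge. Buyers then choose better, but they face a different price. \citet{schlee} showed that they can lose on balance.

\citet{kuwahara} determined when they never lose. In that paper's market, buyers have unit demand and values affine in a regularly distributed type, marginal cost is constant, and the lowest type is never profitable to serve. The main theorem says that every improvement in public information weakly raises consumer surplus exactly when $\varphi'+r\varphi''\ge0$ between the lowest and highest monopoly cutoffs. Here $\varphi$ is the virtual type and $r$ is the inverse hazard rate. The proof takes six lemmas and passes through convexity of surplus on a two-dimensional set of posterior demands. Can one compare two information policies directly instead?

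This paper does so, with no added assumption. Consumer surplus is an integral of the weight $(1-F)/\varphi'$ against the seller's virtual profit, where $F$ is the type distribution. Kuwahara's inequality says that this weight is nonincreasing. Better information moves the cutoff, and the expected change in surplus is the expected integral between the two cutoffs. We subtract the virtual profit at the old cutoff, multiplied by the weight there. This term has mean zero by the seller's first-order condition. What remains is nonnegative if the weight is nonincreasing, and negative for an explicit three-message policy otherwise.

The argument removes three parts of the original proof.\footnote{Lemma numbers attributed to \citet{kuwahara} refer to the version dated July 16, 2026.} First, we never invert $\varphi$, so we need no estimates of its behavior at the ends of the support (Kuwahara's Lemma~A1). Second, we do not pass from information to convexity, reduce convexity from two dimensions to one, or join the trading and no-trade branches (Lemmas~A3--A5). One identity and one use of the quotient rule replace these steps. Third, our counterexample has to induce only given cutoffs, rather than given posterior demands. Each cutoff imposes one linear equation, which we solve exactly. This removes the Carath\'eodory approximation (Lemma~A2) and the need to prove that cutoffs and surpluses are continuous.

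\paragraph{Related literature.}
The model and the three results in Section~\ref{sec:results} are due to \citet{kuwahara}, whose proof of the two theorems is the only earlier one we know. We keep its coupling of two policies and its device of pooling two rare messages. Our weights also occur there, up to sign, as first derivatives in the curvature calculation. The result for producer surplus is an instance of \citet{blackwell}; \citet{agrawal} prove convexity of posted-price revenue in a closely related disclosure model.

Attaching a multiplier to a decision maker's first-order condition is the first-order approach to persuasion of \citet{kolotilin} and \citet{kcw}. Up to normalization, our consumer weight is the multiplier in Theorem~1 of the latter paper, and Lemma~\ref{lem:cutoff} checks a single-crossing property that it assumes. \citet{farboodi} use this approach to characterize when finer market segmentation raises or lowers welfare. Their segments average quantities at each price, whereas beliefs here average values at each quantity. These papers rely on duality theorems. We need none, because the multiplier is explicit and depends on the belief only through the cutoff.

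Other work explains the form of our formula. The consumer weight is output times cost pass-through, the usual measure of incidence on consumers \citep{weyl}. \citet{chen} use pass-through and demand curvature to evaluate cost-based differential pricing, which corresponds to news that shifts all values equally. The quantity averaged in our identity is the gap between a function and a tangent plane, as in the theory of scoring rules \citep{savage}; see \citet{gneiting} for ratios of expectations. None of the results cited here is assumed in our proofs.

Sections~\ref{sec:model} and~\ref{sec:results} restate the model and the results, and Section~\ref{sec:examples} illustrates the method. The appendix contains the complete argument.

\section{Model}\label{sec:model}

\subsection{Consumers and the Market State}

A monopolist with constant marginal cost $c\ge0$ faces a unit mass of consumers with unit demand. Their private types $\theta\in[0,\bar\theta]$ have distribution $F$, whose density $f$ is positive and twice continuously differentiable on $(0,\bar\theta)$. Put
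\[
  Q(\theta)=1-F(\theta),\qquad
  r(\theta)=\frac{Q(\theta)}{f(\theta)},\qquad
  \varphi(\theta)=\theta-r(\theta).
\]
The virtual type $\varphi$ of \citet{myerson} is assumed to be \emph{regular}: $\varphi'>0$ at every point where $\varphi\ge0$.

A state $\omega$, independent of types, is drawn from a full-support prior on a compact metric space $\Omega$. Type $\theta$ values the good at $a(\omega)\theta+b(\omega)$, where $a$ and $b$ are continuous, $a>0$, and $b\le c$. A buyer gets value minus price, and a nonbuyer gets zero.

\subsection{Information}

An \emph{information policy} is a Markov kernel from states to public messages. Everyone sees the message $s$ and updates by Bayes' rule. The seller then posts a price, and consumers decide whether to buy. A belief matters only through its \emph{demand pair} $k=(a,b)$, the mean of $(a(\omega),b(\omega))$ under that belief. Let $K$ be the bounded set of demand pairs of all Borel beliefs on $\Omega$.

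Policy $1$ is \emph{more informative} than policy $0$ if a message $s_0$ of policy $0$ can be generated from a message $s_1$ of policy $1$ by a kernel that does not depend on the state. With the messages coupled in this way, the posterior demand pairs $k_i=(a_i,b_i)$ satisfy
\begin{equation}\label{eq:tower}
  \E[k_1\mid s_0]=k_0
\end{equation}
by the law of iterated expectations.

\subsection{Pricing and Surplus}

Given $k=(a,b)\in K$, the price $ax+b$ sells to the types above the \emph{cutoff} $x\in[0,\bar\theta]$; at $x=\bar\theta$ nothing is sold. Profit and \emph{virtual profit} are
\[
  \Pi_k(x)=(ax+b-c)Q(x),\qquad J_k(\theta)=a\varphi(\theta)+b-c,
\]
so that $\Pi_k'=-fJ_k$ on $(0,\bar\theta)$.

\begin{lemma}[Monopoly cutoff]\label{lem:cutoff}
For each $k\in K$, profit has a unique maximizer $x(k)$, and $x(k)>0$. Virtual profit $J_k$ is negative on $(0,x(k))$ and positive on $(x(k),\bar\theta)$.
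\end{lemma}

Thus $(0,x(k))$ is the set where $\varphi<(c-b)/a$, so the cutoff is a nondecreasing, hence measurable, function of $(c-b)/a$. Under any belief this ratio is a weighted average of its values in the individual states, which have a minimum and a maximum. There are therefore a lowest cutoff $x_L$ and a highest cutoff $x_H$ over $K$.

The three surplus measures are
\[
  \PS(k)=\Pi_k(x(k)),\qquad
  \CS(k)=a\int_{x(k)}^{\bar\theta}\bigl(\theta-x(k)\bigr)f(\theta)\dd\theta,\qquad
  \TS=\PS+\CS.
\]
When comparing two policies, we write $x_i=x(k_i)$ and $J_i=J_{k_i}$, and we set $\Delta W=\E[W(k_1)]-\E[W(k_0)]$ for a surplus measure $W$.

\section{Results}\label{sec:results}

Call $W$ \emph{increasing in information} if $\Delta W\ge0$ whenever policy $1$ is more informative than policy $0$. The following results carry the same numbers as in \citet{kuwahara}.

\begin{proposition}[Producer surplus]\label{prop:producer}
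In the model of Section~\ref{sec:model}, $\PS$ is always increasing in information.
\end{proposition}

The main theorem concerns consumers.

\begin{theorem}[Consumer surplus]\label{thm:consumer}
In the model of Section~\ref{sec:model}, the condition
\begin{equation}\label{eq:cs}
  \varphi'+r\varphi''\ge0\quad\text{on }(x_L,x_H)
\end{equation}
is necessary and sufficient for $\CS$ to be increasing in information.
\end{theorem}

To see the idea, suppose that the seller trades under every belief. Condition~\eqref{eq:cs} says that $m=Q/\varphi'$ is nonincreasing on $[x_L,x_H]$. Sufficiency is then one line:
\[
  \Delta\CS
  =\E\left[a_1\int_{x_1}^{x_0}m\varphi'\dd\theta\right]
  \ge\E\Bigl[m(x_0)\bigl(J_1(x_0)-J_1(x_1)\bigr)\Bigr]
  =0.
\]
The first equality follows from \eqref{eq:tower}, and the inequality replaces $m$ by its value at $x_0$. The last equality uses the two first-order conditions, $J_1(x_1)=0$ and $\E[J_1(x_0)\mid s_0]=J_0(x_0)=0$. The inequality reverses when the cutoffs move within an interval on which $m$ increases, and this gives necessity.

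The same argument applies to producer surplus with $m=Q$, and to total surplus with the sum of the two weights.

\begin{theorem}[Total surplus]\label{thm:total}
In the model of Section~\ref{sec:model}, the condition
\begin{equation}\label{eq:ts}
  \varphi'+(\varphi')^2+r\varphi''\ge0\quad\text{on }(x_L,x_H)
\end{equation}
is necessary and sufficient for $\TS$ to be increasing in information.
\end{theorem}

\section{Examples}\label{sec:examples}

\begin{example}[Linear demand]\label{ex:uniform}
Let types be uniform on $[0,1]$, and suppose that $x_H<1$. The identity behind the proof gives the size of the consumers' gain:
\[
  \Delta\CS=\tfrac12\,\E\bigl[a_1(x_1-x_0)^2\bigr].
\]
\end{example}

\begin{example}[Power distributions]\label{ex:power}
Let $F(\theta)=\theta^\alpha$ on $[0,1]$, with $\alpha>0$. If $\alpha\le2$, consumer surplus is increasing in information. If $\alpha>2$, this fails whenever $b$ is nonconstant and $\max_\omega b(\omega)=c$. The range $\alpha\le1$ is also covered by Example~1 of \citet{kuwahara}.
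\end{example}

\section{Conclusion}

In the market studied by \citet{kuwahara}, each surplus measure is an integral of a weight against virtual profit. It is increasing in information exactly when that weight is nonincreasing over the range of cutoffs. The weight is output for the seller and output times pass-through for consumers. Differentiating the consumer weight, and then the sum of the two, gives Kuwahara's two conditions.

\appendix

\section{Proofs}

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
At a zero of $J_k$ we have $\varphi=(c-b)/a\ge0$, so $J_k'>0$ by regularity. Every zero is thus an upward crossing, and there is at most one. Also, $J_k$ is not positive everywhere, because $\Pi_k'=-fJ_k$ and $\Pi_k(0)=b-c\le0=\Pi_k(\bar\theta)$. Let $x(k)$ be the zero if there is one, and $\bar\theta$ otherwise. Then $J_k$ has the stated signs, so $x(k)$ is the unique maximizer of $\Pi_k$.
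\end{proof}

If $x_L=\bar\theta$, all surpluses vanish and the results are trivial, so assume $x_L<\bar\theta$. Lemma~\ref{lem:cutoff}, applied to a pair with cutoff $x_L$, gives $\varphi\ge0$ and hence $\varphi'>0$ on $[x_L,\bar\theta)$. Since $\varphi\le\bar\theta$, both $\varphi$ and $J_k$ extend continuously to $\bar\theta$. Lemma~\ref{lem:cutoff} then gives the first-order condition
\begin{equation}\label{eq:foc}
  J_k(x(k))\le0,\qquad\text{with equality if }x(k)<\bar\theta.
\end{equation}

\begin{applemma}[Information and weights]\label{lem:weight}
Let $m\ge0$ be continuously differentiable on $[x_L,\bar\theta)$, and suppose that
\[
  W(k)=a\int_{x(k)}^{\bar\theta}m\varphi'\dd\theta
\]
is finite for every $k=(a,b)\in K$. Then $W$ is increasing in information if and only if $m'\le0$ on $(x_L,x_H)$.
\end{applemma}

\begin{proof}
\emph{The identity.} Set $m(\bar\theta)=0$. Let policy $1$ be more informative than policy $0$, and suppose that $m(x_0)$ is bounded, as it will be in both uses below. Since $x_0$ is a function of $s_0$, equations \eqref{eq:tower} and \eqref{eq:foc} give
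\[
  \E[W(k_0)]=\E\left[a_1\int_{x_0}^{\bar\theta}m\varphi'\dd\theta\right],
  \qquad
  \E[m(x_0)J_1(x_0)]=\E[m(x_0)J_0(x_0)]=0.
\]
Subtract both quantities from $\E[W(k_1)]$ and use $J_1(x_0)=J_1(x_1)+a_1\int_{x_1}^{x_0}\varphi'\dd\theta$, where integrals are oriented. The result is
\begin{equation}\label{eq:identity}
  \Delta W
  =\E\left[a_1\int_{x_1}^{x_0}\bigl(m(\theta)-m(x_0)\bigr)\varphi'(\theta)\dd\theta
  \;-\;m(x_0)J_1(x_1)\right].
\end{equation}

\emph{Sufficiency.} If $m'\le0$ on $(x_L,x_H)$, then $m$ is nonincreasing and bounded on $[x_L,x_H]$. This includes the case $x_H=\bar\theta$, because $m\ge0=m(\bar\theta)$. The integral in \eqref{eq:identity} is therefore nonnegative for either order of $x_0$ and $x_1$, and $-m(x_0)J_1(x_1)\ge0$ by \eqref{eq:foc}. Hence $\Delta W\ge0$.

\emph{Necessity.} Otherwise, $m$ is strictly increasing on some $[\ell,h]\subset(x_L,x_H)$ with $\ell<h$. For $y\in\{\ell,h\}$, let
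\[
  Z_y(\omega)=a(\omega)\varphi(y)+b(\omega)-c.
\]
Its mean under a belief with demand pair $k$ is $J_k(y)$, which is positive when $x(k)=x_L$ and negative when $x(k)=x_H$. So $Z_y$ takes both signs. By continuity and full support, its positive and negative parts have prior means $\E[Z_y^+]>0$ and $\E[Z_y^-]>0$.

Let policy $1$ send each message $y\in\{\ell,h\}$ with probability
\[
  \frac{\varepsilon}{\E[Z_y^+]}\quad\text{if }Z_y(\omega)>0,
  \qquad
  \frac{\varepsilon}{\E[Z_y^-]}\quad\text{if }Z_y(\omega)\le0,
\]
and a third message with the remaining probability, which is positive for small $\varepsilon>0$. Then $\E[Z_y\mathbf 1\{s_1=y\}]=\varepsilon-\varepsilon=0$. After message $y$ we thus have $J_1(y)=0$, that is, $x_1=y$.

Let policy $0$ pool the messages $\ell$ and $h$. After the pooled message, $J_0$ is an average, with positive coefficients, of the virtual profits after $\ell$ and $h$. Lemma~\ref{lem:cutoff} gives $J_0(\ell)<0<J_0(h)$, so $\ell<x_0<h$. After either of the messages $\ell$ and $h$, the integral in \eqref{eq:identity} is therefore strictly negative, while $J_1(x_1)=0$. After the third message $k_1=k_0$, and both terms vanish. Hence $\Delta W<0$.
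\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:producer}]
The product $QJ_k$ vanishes at $x(k)$ and at $\bar\theta$, so integration by parts gives
\[
  \PS(k)=\int_{x(k)}^{\bar\theta}fJ_k\dd\theta=a\int_{x(k)}^{\bar\theta}Q\varphi'\dd\theta.
\]
Apply Lemma~\ref{lem:weight} with $m=Q$, whose derivative is $-f<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consumer}]
Integration by parts gives $\CS(k)=a\int_{x(k)}^{\bar\theta}Q\dd\theta$. Apply Lemma~\ref{lem:weight} with $m=Q/\varphi'$, for which
\[
  m'=-\frac{f}{(\varphi')^2}\,\bigl(\varphi'+r\varphi''\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Since $\TS=\PS+\CS$, Lemma~\ref{lem:weight} applies with $m=Q+Q/\varphi'$, for which
\[
  m'=-\frac{f}{(\varphi')^2}\,\bigl(\varphi'+(\varphi')^2+r\varphi''\bigr).\qedhere
\]
\end{proof}

\subsection{Verification of the Examples}

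\begin{proof}[Verification of Example~\ref{ex:uniform}]
Here $\varphi'=2$, $m(\theta)=(1-\theta)/2$, and $J_1(x_1)=0$. The integral in \eqref{eq:identity} equals $\int_{x_1}^{x_0}(x_0-\theta)\dd\theta=(x_1-x_0)^2/2$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:power}]
With $u=\theta^\alpha$ and $D(u)=(\alpha+1)u+\alpha-1$,
\[
  \varphi=\theta\,\frac{(\alpha+1)u-1}{\alpha u},\qquad
  \varphi'=\frac{D(u)}{\alpha u},\qquad
  m=\frac{Q}{\varphi'}=\frac{\alpha u(1-u)}{D(u)}.
\]
Thus $\varphi\ge0$ exactly when $u\ge u_0=1/(\alpha+1)$. On this range $D\ge\alpha$, so regularity holds, and $m'$ has the sign of $P(u)=(\alpha-1)(1-2u)-(\alpha+1)u^2$. We have $P'=-2D<0$ and $P(u_0)=\alpha(\alpha-2)/(\alpha+1)$. If $\alpha\le2$, then $m'\le0$ throughout the range. If $\alpha>2$, the assumptions on $b$ give $x_L^\alpha=u_0$ and $x_H>x_L$, and $m'>0$ just above $x_L$. Lemma~\ref{lem:weight} gives both claims.
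\end{proof}

\end{document}
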